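\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Exact Equilibrium and Price Discovery\\ in Fee Competition between DEXs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game of Baggiani, Herdegen and S\'anchez-Betancourt, in which decentralised exchanges (DEXs) compete through dynamic fees, without freezing the oracle price or dropping the terms that couple the pools. For any number of pools, with arbitrary trading functions and finite inventory grids, there is exactly one Nash equilibrium among history-dependent fees of at most linear growth in the oracle path. For identical pools, we identify this equilibrium in closed form as first the number $M$ of pools tends to infinity and then the tick size tends to zero in a diffusive scaling. In this limit price discovery stalls: if traders put weight $\beta$ on rival quotes, at least a fraction $\beta$ of an initial mispricing survives in expectation, whatever the horizon. For fixed $M$ and $0<\beta<1$, exactly one symmetric linear fee rule is asymptotically Nash in the same scaling. Under that rule, the rivals' weight in the switching boundary is below $\beta$ and tends to $\beta(M-1)/(M+1-2\beta)$ over long horizons, and removing the surviving mispricing requires a horizon of order $M^2$. Finally, for two identical pools of constant depth, with no oracle and no reserve constraints, we construct an exact equilibrium whose fees stay between zero and twice the base fee, however large the price gap.

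\vspace{0.7em}
\noindent\emph{Keywords:} automated market makers, dynamic fees, Nash equilibrium, mean field games, price discovery.

\noindent\emph{Mathematics Subject Classification (2020):} 91A15, 91A16, 93E20.

\noindent\emph{JEL Classification:} C73, D53, G14.
\end{abstract}

\section{Introduction}

Automated market makers pay their liquidity providers with trading fees, which must offset the losses that arbitrageurs inflict on stale quotes \citep{milionis}. Programmable pools can now tie these fees to their inventory, to an oracle price and to the prices of other pools. When several pools trade the same pair, the choice of a fee schedule becomes a dynamic game. Its equilibrium determines both what the pools earn and how closely their prices follow the outside market.

Competition in static fees is studied by \citet{fritsch}. For a single pool, state-dependent fees are studied by \citet{bhs25}, \citet{campbell} and \citet{ghasemlu}. \citet{bhs26} formulate the dynamic game and derive its Hamilton--Jacobi--Bellman (HJB) system. They solve that system after two simplifications: the oracle price is frozen, and the effect of a rival's trade on a pool's value is dropped. Numerically, the resulting fees are nearly linear, and the buy and sell fees cross at a weighted average of the oracle price and the rivals' prices, the \emph{switching boundary}. That paper does not prove that an exact equilibrium exists or bound the error of the approximation. It poses the infinite-player limit as an open direction.

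Related games between market makers or traders appear in \citet{luo}, \citet{guo} and \citet{micheli}. We borrow three ideas from earlier work. The use of relative entropy to control Markov chains is familiar from \citet{todorov}. Quadratic approximations of market-making Hamiltonians are used by \citet{bergault} and, for a single pool, by \citet{bhs25}. The device of averaging the likelihood ratios of unilateral deviations is due to \citet{lacker}, and was extended to common noise by \citet{leflem}. Those two papers treat diffusions and identify limit points as weak mean field equilibria. We adapt the device to controlled order flow and combine it with an entropy inequality that singles out one limit.

We obtain four results. First, the full game has a unique Nash equilibrium among fees of linear growth, for heterogeneous pools on finite grids and a Brownian oracle (Theorem~\ref{th:exact}). The difficulty is that the intensities grow exponentially in the oracle price, so the usual Lipschitz estimates fail.

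Second, competition can cap fees. For two identical pools of constant depth on an unbounded grid, with no oracle, we construct an exact equilibrium at every tick size. Its fees are positive and less than twice the base fee. The revenue from a price gap is at most linear in the gap, whereas the approximation predicts quadratic revenue (Theorem~\ref{th:cap}).

Third, for $M$ identical pools and small ticks (Assumption~\ref{as:S}), exactly one symmetric linear rule has a vanishing incentive to deviate (Theorem~\ref{th:linear}). It differs from the rule that the two simplifications produce. In a duopoly whose traders weight the oracle and the rival equally, the rival's long-horizon weight in the switching boundary is $1/4$, against $1/2$ under the simplifications (Theorem~\ref{th:structure}).

Fourth, and most importantly, we solve the infinite-player limit in the same scaling. The \emph{exact} equilibrium converges to an explicit linear rule as $M\to\infty$ and then the tick shrinks (Theorem~\ref{th:mf}). In the limit, the pools correct in expectation at most a fraction $1-\beta$ of an initial mispricing, where $\beta$ is the traders' weight on rival quotes. Under the $M$-player linear rule the remainder does disappear, but only over horizons of order $M^2$. The many-player and long-horizon limits therefore do not commute, in contrast with the strongly monotone linear-quadratic games of \citet{redaelli}.

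For fixed $M$ we do not prove that the exact equilibrium converges to the linear rule. The finite-$M$ weights and the $M^2$ law are statements about that rule.

Section~\ref{sec:model} sets up the game. Sections~\ref{sec:two}, \ref{sec:many} and \ref{sec:inf} treat two, finitely many and infinitely many players. The longer proofs are in the appendices.

\section{The model}\label{sec:model}

We use the model of \citet{bhs26}. There are $M\ge2$ pools and a horizon $T>0$, and we write $\tau=T-t$. The oracle price is $S_t=S_0+\sigma W_t$, where $W$ is a Brownian motion and $\sigma\ge0$. Pool $i$ has a decreasing level function $\varphi^i$, and its holding of the risky asset lies on a grid $y^{i,-N^i}<\dots<y^{i,N^i}$. At inventory $y^{i,n}$, its marginal exchange rate, trade sizes and exchange rates are
\[
Z^i=-\dot\varphi^i(y^{i,n}),\qquad \Delta^i_\pm=|y^{i,n\pm1}-y^{i,n}|,\qquad
Z^i_\pm=\frac{|\varphi^i(y^{i,n\pm1})-\varphi^i(y^{i,n})|}{\Delta^i_\pm}.
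\]
The sign $+$ refers to a sale to the pool and $-$ to a purchase from it. One auxiliary point at each end of the grid makes all quotes well defined. A trade is \emph{feasible} if it keeps the inventory on the grid. The process $N^{i,\pm}$ counts trades, $n^i_t$ is the grid index of pool $i$, and $D^i_\pm$ is the increment of a function when $n^i$ is replaced by $n^i\pm1$.

The traders' sensitivities are $k^{i,0},k^{i,j}\ge0$, with $k^i:=k^{i,0}+\sum_{j\ne i}k^{i,j}>0$. We normalise the proportional fees $\mathfrak p^i$ for selling and $\mathfrak m^i$ for buying by
\[
f^i_+:=k^i\mathfrak p^iZ^i_+\Delta^i_+,\qquad f^i_-:=k^i\mathfrak m^iZ^i_-\Delta^i_-.
\]
Infeasible trades have intensity zero. Given constants $\lambda^{i,\pm}>0$, feasible trades have intensity
\begin{equation}\label{eq:mu}
\mu^i_\pm=\lambda^{i,\pm}e^{r^i_\pm-f^i_\pm},\qquad
r^i_\pm:=\pm\Delta^i_\pm\Big(k^{i,0}(Z^i_\pm-S)+\sum_{j\ne i}k^{i,j}(Z^i_\pm-Z^j_\pm)\Big).
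\end{equation}
The value $f=1$ maximises instantaneous revenue, and we call it the \emph{base fee}. Pool $i$ maximises
\[
J^i:=\E\Big[\sum_\pm\int_0^Tf^i_{\pm,t}\dd N^{i,\pm}_t\Big],
\]
which is $k^i$ times its expected fee revenue.\footnote{As in the HJB equations of \citet{bhs26}, fees are charged on the pre-fee value of a trade and the oracle has no spread.}

Let $S^*_t=\sup_{v\le t}|S_v|$. A fee process is \emph{admissible} if it is predictable for the filtration generated by $W$ and all trades, and $|f^i_{\pm,t}|\le C(1+S^*_t)$ for some constant $C$. This enlarges the bounded class of \citet{bhs26}, because equilibrium fees grow linearly in the oracle price. A \emph{Nash equilibrium} is an admissible profile from which no pool gains by changing its own fee process.

The law of a profile is obtained by Girsanov's theorem from a reference law under which feasible trades have unit intensity and are independent of $W$. Given the path of $W$, the intensities \eqref{eq:mu} are bounded. Hence all these laws are equivalent, $W$ remains a Brownian motion, and \eqref{eq:mu} also gives the intensities conditionally on the whole path of $W$. Martingale representation with respect to $W$ and the compensated counting processes holds under each law \citep[Chapter~III]{js}.

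The function $f\mapsto e^{-f}(f+K)$ has its unique maximum at $f=1-K$. The HJB system is therefore
\begin{equation}\label{eq:hjb}
\partial_tu^i+\frac{\sigma^2}2\partial_{ss}u^i+F^i=0,\qquad u^i(T,\cdot)=0,\qquad
F^i:=\sum_\pm\mu^i_\pm+\sum_{j\ne i}\sum_\pm\mu^j_\pm D^j_\pm u^i,
\end{equation}
where the intensities are evaluated at the fees
\begin{equation}\label{eq:fees}
f^j_\pm=1-D^j_\pm u^j.
\end{equation}
A \emph{mild solution} satisfies $u^i(t,s,n)=\E[\int_t^TF^i(v,S_v,n)\dd v\mid S_t=s]$ for each inventory vector $n$.

\begin{theorem}\label{th:exact}
The system \eqref{eq:hjb} has a continuous mild solution with $|u^i|\le C(1+|s|)$. The fees \eqref{eq:fees}, evaluated at $(t,S_t,n_{t-})$, form a Nash equilibrium from every initial state. Every Nash equilibrium coincides with them on feasible trades, $\mathrm dt\otimes\mathrm d\P$-almost everywhere.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. In particular, conditioning on past trades cannot sustain any additional, collusive equilibrium.

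\section{Two-player model}\label{sec:two}

In this section two identical pools have constant depth and no reserve constraints. Thus $n^i\in\mathbb Z$, every trade has size $\Delta$, and $Z^i=S_0-n^i\delta$ and $Z^i_\pm=Z^i\mp\delta/2$ for a tick size $\delta>0$. We take $\lambda^{i,\pm}=\lambda$, $k^{1,2}=k^{2,1}>0$ and $k^{i,0}=0$, as for an asset with no centralised listing. Admissible fees are predictable and bounded.

Put $\omega=k^{1,2}\Delta\delta$, $\nu=\lambda/e$ and $d=|n^1-n^2|$. At either pool, $r=-\omega d$ for a trade that widens the gap $d$, and $r=\omega d$ for a trade that narrows it. We look for a value $u(\tau,d)$ common to both pools. Write
\[
g_d=u(\cdot,d+1)-u(\cdot,d),\qquad g_{-1}=-g_0,\qquad \Lambda(g)=(1+g)e^g.
\]
Then \eqref{eq:hjb} becomes
\begin{equation}\label{eq:gap}
\partial_\tau u(\tau,d)=H_d:=\nu\big(e^{-\omega d}\Lambda(g_d)+e^{\omega d}\Lambda(-g_{d-1})\big),\qquad u(0,d)=0,\qquad d\ge0.
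\end{equation}

\begin{theorem}\label{th:cap}
In the setting of this section, \eqref{eq:gap} has a solution in which each $g_d$, $d\ge0$, is nondecreasing in $\tau$ and lies in $(0,1)$ for $\tau>0$. It is a Nash equilibrium for both pools to charge
\[
1-g_d(\tau)\ \text{ on trades that widen the gap},\qquad 1+g_{d-1}(\tau)\ \text{ on trades that narrow it}.
\]
All these fees lie in $(0,2)$. Each pool's value is $u(\tau,d)\le4\lambda\tau+d$, and for $d\ge1$ and $\tau>0$,
\[
1-g_{d-1}(\tau)\le e^2\Big(4+\frac d{\lambda\tau}\Big)e^{-\omega d}.
\]
\end{theorem}

\begin{proof}
Consider the system $g_d'=H_{d+1}-H_d$, $g_d(0)=0$, first for $0\le d<D$ with $g_D\equiv0$. On $[-1,1]$ the function $\Lambda$ is increasing, with $\Lambda(-1)=0$ and $\Lambda(0)=1$. Suppose that all coordinates lie in $[0,1]$. If $g_d=0$, then
\[
H_{d+1}\ge2\nu\cosh(\omega(d+1))>2\nu\cosh(\omega d)\ge H_d.
\]
If $g_d=1$, then
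\[
H_{d+1}\le\nu e^{-\omega(d+1)}\Lambda(1)<\nu e^{-\omega d}\Lambda(1)\le H_d.
\]
So the unit cube is invariant. The derivative $g'$ starts nonnegative and solves a linear system with nonnegative off-diagonal coefficients, so it stays nonnegative. For fixed $d$, it is bounded uniformly in $D$. The Arzel\`a--Ascoli theorem gives a nondecreasing solution of the infinite system. The two strict inequalities exclude the values $0$ and $1$ at positive times.

Set $u(\tau,d)=\int_0^\tau H_d$. Its increments in $d$ are the $g_d$, so it solves \eqref{eq:gap}. Since $H_0\le4\lambda$, we have $u\le4\lambda\tau+d$. Since $H_d\ge\lambda e^{-2}e^{\omega d}(1-g_{d-1})$ and $g_{d-1}$ is nondecreasing, we also have $u\ge\lambda\tau e^{-2}e^{\omega d}(1-g_{d-1}(\tau))$. This proves both estimates.

Under any bounded fees, widening trades have bounded intensity. Narrowing trades outnumber them by at most the initial gap, so the number of trades has all moments. If the rival uses the stated fees, \eqref{eq:gap} and Dynkin's formula show that a pool's accumulated revenue plus $u(T-t,d_t)$ is a supermartingale. It is a martingale when the pool also uses the stated fees.
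\end{proof}

\begin{remark}
The approximation of \citet{bhs26} replaces $\Lambda(g)$ by $e^g$. One term of their matrix exponential shows that, on any finite grid containing both inventories, the approximate value is at least $\omega d(d+1)/2+\log((\nu\tau)^d/d!)$. In the equilibrium above this quadratic revenue is competed away, because either pool can close the gap.
\end{remark}

\section{Multiple-player model}\label{sec:many}

We return to finite grids, curved trading functions and the oracle, and let the tick size $\delta$ tend to zero.

\begin{assumption}\label{as:S}
The pools are identical and start at $y^0$. Their level function is $C^3$ near $y^0$, with $\ddot\varphi(y^0)>0$, and the grid satisfies $Z(y^n)=Z(y^0)-n\delta$. The sensitivities are $k^{i,0}=(1-\beta)k$ and $k^{i,j}=\beta k/(M-1)$. As $\delta\to0$, the product $k\delta$ is fixed and, with $h^2:=k\delta^2/\ddot\varphi(y^0)$,
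\[
\lambda^{i,\pm}=\frac e{2h^2},\qquad
\xi_t:=\frac h\delta\big(S_t-Z(y^0)\big)=\xi_0+\varsigma W_t,\qquad
\log\frac1h\le L:=hN\le h^{-1/4},
\]
where $\xi_0$, $\varsigma\ge0$ and $T$ are fixed.
\end{assumption}

This scaling keeps the percentage base fee and the traded volume fixed. The constant in $\lambda^{i,\pm}$ sets the unit of time, so $T$ measures the horizon multiplied by market activity. The oracle moves on the same scale as the price noise created by trades, and the grid is wide on that scale. Note that $\delta$ is proportional to $h^2$ and that $hL^3\le h^{1/4}$.

Put $\eps=1/(M-1)$ and define the scaled mispricings
\[
x^i=\frac h\delta(S-Z^i)=\xi+hn^i,\qquad m^i=\eps\sum_{j\ne i}x^j,\qquad \bar x=\frac1M\sum_jx^j.
\]
Taylor's formula gives $Z^i_\pm=Z^i\mp\delta/2+O(\delta^2)$ and $k\delta\Delta^i_\pm=h^2\big(\ddot\varphi(y^0)/\ddot\varphi(y^{n^i})+O(h^2)\big)$. The ratio of second derivatives is $1+O(hL)$. Hence $|r^i_\pm|\le Ch(L+|\xi|)$, and for $|\xi|\le L$,
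\begin{equation}\label{eq:r}
r^i_\pm=\mp h(x^i-\beta m^i+\pi^i)-\tfrac12(1-\beta)h^2+O(h^3L),\qquad \pi^i=O(hL^2),
\end{equation}
where $\pi^i$ is the same for both signs. These estimates are uniform in $M$.

A \emph{linear rule} is a fee schedule
\[
f^i_\pm=1\mp h\,\phi(\tau,x^i,m^i),
\]
where $\phi$ is a linear form in $(x,m)$ whose coefficients are continuous in $\tau$ and independent of $h$. To leading order, a pool that uses $\phi$ has drift $\alpha^\phi(x,m):=\phi-x+\beta m$. If all rivals use $\phi$, their average has drift $\bar\alpha^\phi:=\alpha^\phi(m,\eps x+(1-\eps)m)$. Inserting $u^i=\tau/h^2+V(\tau,x^i,m^i)$ in \eqref{eq:hjb} leads to
\begin{equation}\label{eq:V}
\partial_\tau V=\mathcal G^{V_x}V,\qquad V(0,\cdot)=0,
\end{equation}
where
\[
\mathcal G^\phi V:=\tfrac12(V_x-x+\beta m)^2+\bar\alpha^\phi V_m+\tfrac12V_{xx}+\tfrac\eps2V_{mm}+\tfrac{\varsigma^2}2(\partial_x+\partial_m)^2V-\tfrac12(1-\beta).
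\]
We make the ansatz $V=\frac12(1-a)x^2-(\beta-b)xm+\frac12cm^2+v_0$, for which $\alpha^{V_x}=-ax+bm$. With $\kappa:=a-b$, comparison of coefficients gives
\begin{equation}\label{eq:ric}
a'=-a^2+2\eps b(\beta-b),\qquad b'=-ab+\eps bc+(\kappa+\eps b)(\beta-b),\qquad c'=b^2-2c(\kappa+\eps b),
\end{equation}
with $(a,b,c)(0)=(1,\beta,0)$. The function $v_0$ is then found by integration. Define
\[
\theta_M(\tau):=\frac{\beta-b(\tau)}{1-a(\tau)},\qquad R_M(T):=\exp\Big(-\int_0^T\kappa(\tau)\dd\tau\Big).
\]
Under the rule $V_x$, the fees $f^i_+$ and $f^i_-$ cross exactly when
\[
Z^i=(1-\theta_M)S+\frac{\theta_M}{M-1}\sum_{j\ne i}Z^j.
\]

\begin{theorem}\label{th:linear}
Let Assumption~\ref{as:S} hold, with $M\ge2$ and $0<\beta<1$ fixed. The system \eqref{eq:ric} has a unique solution on $[0,\infty)$.
\begin{enumerate}
\item[(i)] If all pools use the linear rule $V_x$, no admissible deviation gains more than $O(hL^3)$. Moreover,
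\[
J^i=T/h^2+V(T,\xi_0,\xi_0)+O(hL^3),\qquad \E[\bar x_T]=\xi_0R_M(T)+o(1).
\]
\item[(ii)] If all pools use a common linear rule that differs from $V_x$ somewhere on $[0,T]$, each pool has a deviation whose gain stays bounded away from zero as $h\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:structure}
For $M\ge2$ and $0<\beta<1$, the solution of \eqref{eq:ric} has the following properties.
\begin{enumerate}
\item[(i)] For all $\tau>0$ we have $0<\theta_M(\tau)<\beta$, and $\displaystyle\lim_{\tau\to\infty}\theta_M(\tau)=\frac{\beta(M-1)}{M+1-2\beta}$.
\item[(ii)] As $T\to\infty$, $R_M(T)=T^{-(M^2+1)/(2M^2)+o(1)}$.
\item[(iii)] For every $\vartheta>0$, $\displaystyle\lim_{M\to\infty}R_M(\vartheta M^2)=\frac\beta{\sqrt{1+2\beta(1-\beta^2)\vartheta}}$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:many}.

\begin{remark}\label{rem:source}
Applied to \eqref{eq:V}, the two simplifications of \citet{bhs26} delete the terms with $V_m$, $V_{mm}$ and $\varsigma$. They give the rule $\phi=\frac\tau{1+\tau}(x-\beta m)$, whose switching weight is $\beta$. By the two theorems, the gain from deviating from this rule does not vanish. Every common linear rule, including the constant base fee, earns $T/h^2+O(1)$. The error therefore occurs at the same order as the whole effect of making fees dynamic.
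\end{remark}

\section{Infinite-player model}\label{sec:inf}

For $\eps=0$ and $0<\beta\le1$, the system \eqref{eq:ric} is solved by
\begin{equation}\label{eq:mfsol}
a=\frac1{1+\tau},\qquad \kappa=\frac{\beta(1-\beta)}{e^{\beta\tau}-1+\beta},\qquad
R_\infty=\frac\beta{1-(1-\beta)e^{-\beta\tau}},\qquad b+c=\frac\beta2(1+R_\infty^2).
\end{equation}
In this section $V$ is the corresponding solution of \eqref{eq:V}. The fee rule is
\[
V_x=\frac\tau{1+\tau}\big(x-\theta_\infty(\tau)m\big),\qquad
\theta_\infty(\tau)=1-(1-\beta)\frac{(1+\tau)(e^{\beta\tau}-1)}{\tau(e^{\beta\tau}-1+\beta)}.
\]
The candidate for the average mispricing is the solution of
\[
\mathrm dm^*_t=-\kappa(T-t)\,m^*_t\dd t+\varsigma\dd W_t,\qquad m^*_0=\xi_0.
\]
The next theorem concerns the equilibrium of Theorem~\ref{th:exact}. Linearity of the fees is part of its conclusion.

\begin{theorem}\label{th:mf}
Let Assumption~\ref{as:S} hold, with weights $\beta_M\in(0,1]$ that converge to $\beta\in(0,1]$. There is a constant $C$ such that, for all sufficiently small $h$, the unique Nash equilibrium satisfies
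\begin{align*}
\limsup_{M\to\infty}\bigg\{\sup_{t\le T}\E|\bar x_t-m^*_t|^2
&+\sum_\pm\E\int_0^T1\wedge\Big|\frac{f^i_{\pm,t}-1}h\pm V_x(T-t,x^i_t,m^*_t)\Big|^2\dd t\\
&+\big|J^i-T/h^2-V(T,\xi_0,\xi_0)\big|^2\bigg\}\le ChL^3
\end{align*}
for each $i$. In particular, $\lim_{h\to0}\limsup_{M\to\infty}|\E[\bar x_T]-\xi_0R_\infty(T)|=0$, and $R_\infty(T)\ge\beta$ for every $T$.
\end{theorem}

The proof is in Appendix~\ref{app:mf}. The mechanism is a waiting game. A pool can charge more for a corrective trade after its rivals have moved towards the oracle, so each pool prefers to move later. With infinitely many pools, the adjustment speed $\kappa$ is exponentially small except near the horizon.

\begin{remark}
For $\beta<1$, the rule of Remark~\ref{rem:source} leaves a fraction $(1+T)^{-(1-\beta)}$ of the mispricing, and so predicts full price discovery. By Theorem~\ref{th:structure} and \eqref{eq:mfsol}, the outcome depends on the order of the limits:
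\[
\lim_{M\to\infty}\lim_{T\to\infty}R_M(T)=0,\qquad \lim_{T\to\infty}\lim_{M\to\infty}R_M(T)=\beta.
\]
\end{remark}

\begin{remark}
\citet{bhs26} split a fixed total liquidity among the pools and keep $k^{i,0}=k^{i,j}$ fixed. This divides trade sizes by $M$ and multiplies $k$ by $M$, which has no effect on \eqref{eq:mu}, and it sets $\beta_M=1-1/M$. Theorem~\ref{th:mf} applies with $\beta=1$. Then $\theta_\infty\equiv1$ and $m^*=\xi$. The two fee regimes survive and switch at the average pool price, but that price no longer responds to the oracle.
\end{remark}

\section{Conclusion}

The fee game has a unique admissible equilibrium, and the terms that couple the pools change its economics. In the constant-depth duopoly without an oracle, they yield an equilibrium with capped fees. For identical pools with small ticks, they move the switching boundary of the equilibrium linear rule towards the oracle. In the infinite-player limit of that scaling, they prevent a fixed fraction of a mispricing from being corrected.

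Two questions remain open. The first is whether, for fixed $M$, the exact equilibrium converges to the rule of Theorem~\ref{th:linear}. The second is how the conclusions change if traders compare rivals' quotes after fees, or if pools also value their reserves.

\appendix

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

For $|S_0|<\ell\le\infty$, let $T_\ell=T\wedge\inf\{t:|S_t|\ge\ell\}$. By \emph{game $\ell$} we mean the game in which the oracle in \eqref{eq:mu} is stopped at $T_\ell$. In Steps 1 and 2, $S$ denotes the stopped oracle, which is a martingale. Constants do not depend on $\ell$ or on the initial state, and sums run over feasible trades. Put $\chi(z)=ze^z-e^z+1$.

\medskip\noindent\emph{Step 1: a bound on best responses.}
Fix $i$, write $g(n)=k^{i,0}y^{i,n}$, and define, for $t<T$,
\[
\psi^i(t,s,n)=\max_{|n'|\le N^i}\big\{s\,(g(n)-g(n'))+|n'-n|\log(\tau/T)\big\}.
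\]
Then
\begin{equation}\label{eq:psi}
0\le\psi^i\le C|s|,\qquad D^i_\pm\psi^i-sD^i_\pm g\le\log(T/\tau).
\end{equation}
Fix admissible fees for the rivals. We claim that pool $i$'s conditional expected revenue on $(t,T]$ is at most $\psi^i(t,S_t,n^i_t)+C$ for every admissible continuation, and at least $\psi^i(t,S_t,n^i_t)-C$ for one of them.

This revenue is
\[
\E_t\int_t^T\sum_\pm\mu^i_\pm\big(r^i_\pm+\log\lambda^{i,\pm}-\log\mu^i_\pm\big)\dd v.
\]
Since the grids are finite, $|r^i_\pm+\log\lambda^{i,\pm}+SD^i_\pm g|\le B$ for a constant $B$. Integration by parts gives
\[
-\E_t\int_t^TS_v\dd g(n^i_v)=\E_t\big[S_T(g(n^i_t)-g(n^i_T))\big]=\E_t[G]+O(1),\qquad G:=S_t\big(g(n^i_t)-g(n^i_T)\big).
\]
For $q>0$, let $\mathbb Q^q$ be the law obtained by giving pool $i$ the constant intensities $q$ after $t$. The conditional relative entropy of the controlled law with respect to $\mathbb Q^q$ is
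\[
I_q=\E_t\int_t^T\sum_\pm q\,\chi\big(\log(\mu^i_\pm/q)\big)\dd v.
\]
We have $\mu(1+\log q-\log\mu)=q-q\chi(\log(\mu/q))$. So the revenue is at most $\E_t[G]-I_q+C$ for $q=e^{B-1}$, and at least $\E_t[G]-I_q-C$ for $q=e^{-B-1}$.

Gibbs' inequality states that $\E_t[G]-I_q\le\log\E^{\mathbb Q^q}_t[e^G]$, with equality for the law whose conditional density is proportional to $e^G$. That law gives pool $i$ the intensities $q\,w(v,n\pm1)/w(v,n)$, where $w(v,n)=\E^{\mathbb Q^q}[e^{-sg(n^i_T)}\mid n^i_v=n]$ with $s=S_t$. The logarithm of this ratio is $O(|S_t|)$, so the corresponding fees are admissible. Under $\mathbb Q^q$, the chain $n^i$ moves from $n$ to $n'$ in time $\tau$ with probability comparable to $(\tau/T)^{|n'-n|}$. Hence $\log\E^{\mathbb Q^q}_t[e^G]=\psi^i+O(1)$, which proves the claim. The rivals affect the constant only through $B$.

\medskip\noindent\emph{Step 2: necessary conditions.}
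Let $f$ be an equilibrium of game $\ell$, and let $U^i_t$ be the right-continuous conditional expected revenue of pool $i$ on $(t,T]$. A pool may switch to the continuation of Step 1 on any event known at time $t$. Therefore
\begin{equation}\label{eq:U}
|U^i_t-\psi^i(t,S_t,n^i_t)|\le C,\qquad t<T.
\end{equation}
Martingale representation gives predictable processes $\Gamma^i$ and $K^{i,j}_\pm$ with
\[
\mathrm dU^i=-\sum_\pm\mu^i_\pm f^i_\pm\dd t+\Gamma^i\dd W+\sum_{j,\pm}K^{i,j}_\pm(\mathrm dN^{j,\pm}-\mu^j_\pm\dd t).
\]
The $K^{i,j}_\pm$ are the jumps of $U^i$, and feasible trades have positive intensity. So \eqref{eq:U} implies that, almost everywhere,
\begin{equation}\label{eq:K}
|K^{i,j}_\pm|\le C\quad(j\ne i),\qquad |K^{i,i}_\pm-D^i_\pm\psi^i|\le C.
\end{equation}
Thus $\tilde f_\pm=1-K^{i,i}_\pm$ has an admissible version. The gain from deviating to it is
\[
\tilde\E\int_0^T\sum_\pm\big[\tilde\mu_\pm(\tilde f_\pm+K^{i,i}_\pm)-\mu^i_\pm(f^i_\pm+K^{i,i}_\pm)\big]\dd t.
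\]
Here and below, the local martingales that occur are dominated by the integrable variable $Ce^{CS^*_T}$. The integrand is nonnegative and vanishes only when $f^i=\tilde f$. Since the laws are equivalent, $f^i_\pm=1-K^{i,i}_\pm$ almost everywhere. By \eqref{eq:psi} and \eqref{eq:K},
\begin{equation}\label{eq:bounds}
|f^i_\pm|\le C(1+|S_t|),\qquad \mu^i_\pm\le C\min\{\tau^{-1},e^{C|S_t|}\}.
\end{equation}
Integrating the last bound gives
\begin{equation}\label{eq:A}
A_t:=\int_0^t\sum_{j,\pm}\mu^j_\pm\dd v\le C(1+S^*_t).
\end{equation}

\medskip\noindent\emph{Step 3: stability and uniqueness.}
Let $f$ and $f'$ be equilibria of games $\ell\le\ell'$, and put $\hat U=U'-U$ and $\hat K=K'-K$. On $[0,T_\ell]$ the two oracles agree. There, $\hat U$ and $\hat K$ are bounded by \eqref{eq:U} and \eqref{eq:K}, and $(\mu')^j_\pm=\mu^j_\pm\exp(\hat K^{j,j}_\pm)$. Under the law of $f$, the drift of $\hat U^i$ is
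\[
\sum_\pm\mu^i_\pm\big(\hat K^{i,i}_\pm+1-e^{\hat K^{i,i}_\pm}\big)-\sum_{j\ne i}\sum_\pm\mu^j_\pm\big(e^{\hat K^{j,j}_\pm}-1\big)(K')^{i,j}_\pm.
\]
Its absolute value is at most $C\sum_{j,\pm}\mu^j_\pm|\hat K^{j,j}_\pm|$. By It\^o's formula, the drift of $|\hat U|^2=\sum_i(\hat U^i)^2$ is at least
\[
\sum_{j,\pm}\mu^j_\pm\big(|\hat K^{j,j}_\pm|^2-C|\hat U||\hat K^{j,j}_\pm|\big)\ge-C_1|\hat U|^2\sum_{j,\pm}\mu^j_\pm.
\]
So $e^{C_1A}|\hat U|^2$ is a local submartingale on $[0,T_\ell]$, and a submartingale by \eqref{eq:A}. If $\ell=\ell'=\infty$, then $\hat U_T=0$ forces $\hat U\equiv0$. Hence $\hat K=0$ and $f=f'$, which proves uniqueness. For finite $\ell$ we obtain
\begin{equation}\label{eq:cauchy}
|\hat U_0|^2\le Ce^{C\ell}\,\P(S^*_T\ge\ell).
\end{equation}

\medskip\noindent\emph{Step 4: existence.}
For finite $\ell$, the nonlinearity in \eqref{eq:hjb} is locally Lipschitz in $u$, uniformly in $|s|\le\ell$. Picard iteration gives a continuous mild solution $u^\ell$ for the stopped oracle near $T$. It can be continued backwards for as long as it stays bounded.

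For each fixed $n$, the process $u^{\ell,i}(t,S_t,n)+\int^tF^i(v,S_v,n)\dd v$ is a continuous martingale. Suppose that the rivals use \eqref{eq:fees} and pool $i$ uses $\tilde f$. Then pool $i$'s revenue plus $u^{\ell,i}(t,S_t,n_t)$ has drift
\[
\sum_\pm\big[\tilde\mu_\pm(\tilde f_\pm+D^i_\pm u^{\ell,i})-\mu^i_\pm\big]\le0,
\]
with equality for \eqref{eq:fees}. So \eqref{eq:fees} is an equilibrium with value $u^\ell$, from every initial state. By \eqref{eq:psi} and \eqref{eq:U}, $|u^\ell|\le C(1+|s|)$, and $u^\ell$ extends to $[0,T]$.

Apply \eqref{eq:cauchy} from an arbitrary initial state. The Gaussian tail of $S^*_T$ shows that $u^\ell$ converges locally uniformly as $\ell\to\infty$. Since $|F^i|\le Ce^{C|s|}$, dominated convergence shows that the limit is a mild solution for the unstopped oracle. The same verification argument applies to it. \qed

\section{Proofs for the multiple-player model}\label{app:many}

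Put $\gamma=\beta-b-c$ and $\Sigma=\kappa+\gamma$. Then \eqref{eq:ric} is equivalent to
\begin{equation}\label{eq:kg}
\kappa'=-\kappa(\kappa+\beta)+\eps b\gamma,\qquad
\gamma'=\kappa(\beta-2\gamma)-\eps b\gamma,\qquad
b'=\kappa(\beta-2b)-b^2+\eps b(2\beta-2b-\gamma),
\end{equation}
with $(\kappa,\gamma,b)(0)=(1-\beta,0,\beta)$. The solution immediately enters the region
\[
\kappa>0,\qquad 0<\gamma<\beta/2,\qquad 0<b<\beta.
\]
It cannot leave, because $\kappa'\ge-\kappa(\kappa+\beta)$ and the vector field points strictly inwards on the other four faces. Since $\Sigma'=-\kappa(\kappa+2\gamma)<0$, we have $\kappa<1-\beta$ and $a<1$ for $\tau>0$. The solution is therefore global, and $0<\theta_M<1$.

\begin{lemma}\label{lem:exit}
Suppose that either every pool uses some linear rule, or pool $i$ uses any admissible fees and its rivals use $V_x$. Let $T_h$ be the first time at which $|\xi|\ge c_0L$ or a pool that follows one of these rules reaches an end of its grid, capped at $T$. If $c_0>0$ is small enough, there is $c_1>0$ such that $\P(T_h<T)\le Ce^{-c_1L^2}$ for small $h$. In the second case the bound is uniform in the fees of pool $i$.
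\end{lemma}

\begin{proof}
By \eqref{eq:r}, before $T_h$ a pool $j$ that uses $\phi$ satisfies
\begin{equation}\label{eq:mom}
h(\mu^j_+-\mu^j_-)=\alpha^\phi(x^j,m^j)+O(hL^2),\qquad h^2(\mu^j_++\mu^j_-)=1+O(h^2L^2).
\end{equation}
The martingale part $\mathcal M^j$ of $z^j:=hn^j$, stopped at $T_h$, has jumps of size $h$ and predictable quadratic variation at most $2T$. Bernstein's inequality gives $\P(\sup|\mathcal M^j|\ge z)\le2\exp(-z^2/(4T+2hz))$. So outside an event of probability $Ce^{-c_1L^2}$, the process $|\xi|$ and all these $|\mathcal M^j|$ stay below $c_0L$.

In the first case, Gronwall's lemma then gives $\max_j|z^j|\le Cc_0L+o(1)<L$. In the second case the drift of $z^j$ is $-az^j+b\eps\sum_{l\ne j}z^l-\kappa\xi+o(1)$, and $|z^l|\le L$ for every $l$. Comparison for the equation of $z^j-\mathcal M^j$ gives $|z^j|\le(\max_{[0,T]}b/a+Cc_0)L+o(1)$. This is less than $L$ for small $c_0$, because $0<b<a$.
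\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Any fee earns at rate at most $\sum_\pm e^{r^i_\pm}/(2h^2)$. The absolute revenue rate of a linear rule is at most $Ch^{-2}e^{Ch(L+|\xi|)}$. Since $L\ge\log(1/h)$, Lemma~\ref{lem:exit} and the Cauchy--Schwarz inequality show that the event $\{T_h<T\}$ contributes less than any power of $h$ to the estimates below.

Let $\tilde V$ be a quadratic form in $(x,m)$ plus a function of $\tau$, with $C^1$ coefficients. Then
\[
D^i_\pm\tilde V=\pm h\tilde V_x+\tfrac12h^2\tilde V_{xx},\qquad D^j_\pm\tilde V=\pm\eps h\tilde V_m+\tfrac12\eps^2h^2\tilde V_{mm}\quad(j\ne i).
\]
Suppose that the rivals use $\phi$. By \eqref{eq:mom}, before $T_h$ their trades contribute $\bar\alpha^\phi\tilde V_m+\frac\eps2\tilde V_{mm}+O(hL^3)$ to the drift of $\tilde V(T-t,x^i,m^i)$. By \eqref{eq:r}, for any fees of pool $i$,
\begin{align*}
\sum_\pm\mu^i_\pm(f^i_\pm+D^i_\pm\tilde V)&\le\frac1{2h^2}\sum_\pm e^{r^i_\pm+D^i_\pm\tilde V}\\
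&=\frac1{h^2}+\frac12(\tilde V_x-x^i+\beta m^i)^2+\frac12(\tilde V_{xx}-1+\beta)+O(hL^3).
\end{align*}
If pool $i$ uses a linear rule $\tilde\phi$ and is inside its grid, the same expansion shows that the left-hand side equals the last line minus $\frac12(\tilde V_x-\tilde\phi)^2$. In that case, revenue plus $\tilde V$ has drift
\begin{equation}\label{eq:drift}
h^{-2}-\partial_\tau\tilde V+\mathcal G^\phi\tilde V-\tfrac12(\tilde V_x-\tilde\phi)^2+O(hL^3).
\end{equation}
For arbitrary fees, the drift is at most \eqref{eq:drift} with the square omitted.

(i) Take $\tilde V=V$ and $\phi=V_x$, and integrate up to $T_h$. Every deviation earns at most $T/h^2+V(T,\xi_0,\xi_0)+O(hL^3)$, and the rule $V_x$ earns this amount. When all pools follow the rule, \eqref{eq:mom} shows that $\bar x$ has drift $-\kappa\bar x+O(hL^2)$ before $T_h$. This gives the formula for $\E[\bar x_T]$.

(ii) Given $\phi$, let $\tilde V$ solve $\partial_\tau\tilde V=\mathcal G^\phi\tilde V-\frac12(\tilde V_x-\phi)^2$ with $\tilde V(0,\cdot)=0$. The terms in $\tilde V_x^2$ cancel, so this is a linear system for the coefficients of $\tilde V$. If $\tilde V_x\equiv\phi$, these coefficients solve \eqref{eq:ric}, and then $\phi=V_x$. Otherwise \eqref{eq:drift} shows that switching from $\phi$ to the linear rule $\tilde V_x$ gains
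\[
\tfrac12\,\E\int_0^{T_h}(\tilde V_x-\phi)^2(T-t,x^i_t,m^i_t)\dd t+o(1),
\]
where the expectation is under the deviation. The jumps of $(x^1,\dots,x^M)$ vanish as $h\to0$. By \eqref{eq:mom}, its drift and covariation converge locally uniformly to those of a linear stochastic differential equation with nondegenerate noise. It therefore converges in law to the solution \citep[Chapter~7, Theorem~4.1]{ek}. The limit of $(x^i_t,m^i_t)$ is a nondegenerate Gaussian vector for $t>0$. By Fatou's lemma, the gain has a positive lower limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
(i) By \eqref{eq:V}, the Hessian $P$ of $V$ solves $P'=ww^\top+BP+PB^\top$ with $P(0)=0$, where $w=(-a,b)^\top$ and $B$ is a continuous matrix. So $P$ is positive semidefinite, which gives $c\ge\theta_M(\beta-b)$. Put $G=b-\beta a=(1-a)(\beta-\theta_M)$. Then $c-\beta(\beta-b)\ge-\theta_MG$, and for $\tau>0$,
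\[
G'=-aG+(\beta-b)\big(\kappa+\eps b(1-\beta)\big)+\eps b\big(c-\beta(\beta-b)\big)>-(a+\eps b\theta_M)G.
\]
As $G(0)=0$, we get $G>0$, that is, $\theta_M<\beta$.

Since $\Sigma'\le-\kappa^2$ and $\kappa'$ is bounded, $\kappa\to0$. By \eqref{eq:kg}, $b'\ge b(\frac32\eps\beta-2\kappa-3b)$, so $\liminf b>0$. The equation for $\gamma$ then gives $\gamma\to0$. Finally, $a'=a(2\eps\beta-(1+2\eps)a)+o(1)$ and $\liminf a>0$. So $a$ and $b$ tend to $2\beta/(M+1)$, which gives the limit of $\theta_M$.

(ii) The ratio $\rho=\kappa/\Sigma\in(0,1]$ satisfies
\begin{equation}\label{eq:rho}
\rho'=\eps b-\rho\big(\beta+\eps b-\kappa(1-\rho)\big),\qquad
(1/\Sigma)'=\rho(2-\rho),\qquad (\log\Sigma)'=(2-\rho)(\log R_M)'.
\end{equation}
Since $\eps b\to2\beta/(M^2-1)$, the first equation gives $\rho\to\rho_\infty:=2/(M^2+1)$. The second gives $\tau\kappa=\tau\Sigma\rho\to1/(2-\rho_\infty)=(M^2+1)/(2M^2)$. Integration proves (ii).

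(iii) Constants now depend only on $\beta$. From $-a^2\le a'\le-a^2+2\eps\beta a$ and $\kappa'\le-\beta\kappa+\eps a$ we obtain
\[
\frac1{1+\tau}\le a\le\frac1{1+\tau}+2\eps\beta,\qquad
\kappa\le e^{-\beta\tau}+C\eps\Big(\frac1{1+\tau}+\eps\Big).
\]
Put $\tau_1=M^{3/2}$. For fixed $\tau_0$, we have $\int_{\tau_0}^{\tau_1}\kappa\le e^{-\beta\tau_0}/\beta+o(1)$ as $M\to\infty$. On $[0,\tau_0]$ the solution converges to \eqref{eq:mfsol}, and $|\Sigma'|\le2\kappa$ everywhere. Letting $\tau_0\to\infty$ gives
\[
R_M(\tau_1)\to\beta,\qquad \Sigma(\tau_1)\to\tfrac12\beta(1-\beta^2).
\]
For $\tau\ge M$ we have $a=O(\eps)$ and $\kappa=O(\eps^2)$, so $a'=a(2\eps\beta-a)+O(\eps^3)$. In the time variable $\eps\tau$, the ratio $a/\eps$ solves a logistic equation up to an error $O(\eps)$. At $\tau=M$ this ratio is bounded and bounded away from zero. Hence $a/\eps$ and $b/\eps$ tend to $2\beta$ uniformly on $[\tau_1/2,\infty)$.

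The first equation in \eqref{eq:rho} now gives $\rho/\eps^2\to2$ uniformly on $[\tau_1,\infty)$. The second gives
\[
\Sigma(\tau_1)/\Sigma(\vartheta M^2)\to1+2\beta(1-\beta^2)\vartheta.
\]
By the third, $(R_M(\tau_1)/R_M(\vartheta M^2))^2$ has the same limit.
\end{proof}

\section{Proof of Theorem~\ref{th:mf}}\label{app:mf}

Write $\eta=hL^3$. Constants in $O(\cdot)$ do not depend on $h$ or $M$, and $o_M$ denotes a term that vanishes as $M\to\infty$ for fixed $h$. In this appendix,
\[
T_h=T\wedge\inf\{t:|\xi_t|\ge c_0L\}
\]
for a small $c_0>0$, and time integrals run over $[0,T_h]$. On this interval $|m^*|\le Cc_0L$, and $x^i$ and $\zeta:=\bar x-m^*$ are $O(L)$. The probability of $\{T_h<T\}$ is smaller than any power of $h$.

We use three consequences of Theorem~\ref{th:exact} and its proof. By uniqueness, the equilibrium is symmetric in the pools. The constant $B$ of Appendix~\ref{app:exact} is bounded in $M$, so by \eqref{eq:bounds} the feasible equilibrium intensities lie in an interval $[1/C_h,C_h]$ before $T_h$, uniformly in $M$. Finally, the expected equilibrium revenue after $T_h$ is negligible. It is nonnegative, because zero fees are available, and it is bounded above as in the proof of Theorem~\ref{th:linear}.

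\medskip\noindent\emph{Step 1: revenue in terms of entropy.}
Define
\[
\hat\alpha^i=-ax^i+bm^*,\qquad \hat\mu^i_\pm=\frac{e^{\pm h\hat\alpha^i}}{2h^2},\qquad
v^i=h(\mu^i_+-\mu^i_-),\qquad H^i=\sum_\pm\hat\mu^i_\pm\,\chi\Big(\log\frac{\mu^i_\pm}{\hat\mu^i_\pm}\Big),
\]
with $\chi(-\infty)=1$ for an infeasible trade. For all real $p_\pm$, Young's inequality gives
\[
\sum_\pm p_\pm\mu^i_\pm\le H^i+\sum_\pm\hat\mu^i_\pm(e^{p_\pm}-1).
\]
Taking $p_\pm=\pm hp$ with $p=O(L)$, we get
\begin{equation}\label{eq:young}
p\,(v^i-\hat\alpha^i)\le H^i+\tfrac12p^2+O(h^2L^4).
\end{equation}
In particular, $|v^i|\le H^i+O(L)$. Taking $p_+=p_-=h$ and then $p_+=p_-=-h$, we get $|h^2(\mu^i_++\mu^i_-)-1|\le hH^i+O(h)$.

Evaluate $V$ at $(T-t,x^i,m^*)$. By \eqref{eq:mu}, \eqref{eq:r} and $m^i=\bar x+o_M$,
\begin{equation}\label{eq:fid}
f^i_\pm+D^i_\pm V=1-\log\frac{\mu^i_\pm}{\hat\mu^i_\pm}\pm h(\beta\zeta-\pi^i)+\frac{h^2}2(V_{xx}-1+\beta)+O(h^3L)+o_M.
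\end{equation}
Multiply by $\mu^i_\pm$ and sum. Since $\sum_\pm\mu^i_\pm(1-\log(\mu^i_\pm/\hat\mu^i_\pm))=\sum_\pm\hat\mu^i_\pm-H^i$, the preceding bounds give
\[
\sum_\pm\mu^i_\pm(f^i_\pm+D^i_\pm V)=\frac1{h^2}+\frac12(\hat\alpha^i)^2+\frac12(V_{xx}-1+\beta)+\beta\zeta v^i-H^i+O(\eta)(1+H^i)+o_M.
\]
It\^o's formula and \eqref{eq:V} with $\eps=0$ now yield
\begin{equation}\label{eq:J}
J^i=\frac T{h^2}+V(T,\xi_0,\xi_0)+\E\int(\beta\zeta v^i-H^i)\dd t+O(\eta)\Big(1+\E\int H^i\dd t\Big)+o_M.
\end{equation}
This holds in equilibrium and for the deviation defined in Step 2.

In equilibrium, $\mathcal H:=\E\int H^i\dd t$ is finite and independent of $i$. Let $\bar v$ be the average of the $v^i$. The process $\zeta$ starts at zero and has no Brownian part. It has drift $\bar v+\kappa m^*$ and jumps of size $h/M$, at total rate at most $2MC_h$. Hence
\begin{equation}\label{eq:eqterm}
\E\int\zeta\bar v\dd t=\tfrac12\E[\zeta_{T_h}^2]-\E\int\kappa\zeta m^*\dd t+o_M.
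\end{equation}

\medskip\noindent\emph{Step 2: averaging the deviations.}
This step adapts the idea of \citet{lacker}. Let $\P^{(i)}$ be the law under which pool $i$ gives its feasible trades the intensities $\hat\mu^i_\pm$ until $T_h$ and charges zero fees afterwards. This deviation is admissible. Given $W$, the process $n^i$ is then a Markov chain up to $T_h$, whose rates do not depend on the rivals.

Let $\hat v^i$ be the drift of $hn^i$ under this deviation. It is a function of $t$, $n^i_t$ and $W$. It equals $\hat\alpha^i+O(h^2L^3)$ inside the grid and is $O(1/h)$ at the ends. By the first case in the proof of Lemma~\ref{lem:exit}, the chain reaches an end before $T_h$ with conditional probability at most $Ce^{-c_1L^2}$. So $\E^{(i)}\int H^i\dd t$ is negligible.

For $t\le T_h$, put $e_t=\E^{(i)}[x^i_t\mid W]-m^*_t$ and $w_t=\E^{(i)}[\hat v^i_t\mid W]$. Then $e_0=0$ and
\[
\dot e=w+\kappa m^*=-ae+O(h^2L^3).
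\]
It follows that $w=-\kappa m^*+O(h^2L^3)$.

Let $\mathcal E^i$ be the density process of $\P^{(i)}$ with respect to the equilibrium law, stopped at $T_h$. Its second moment is bounded uniformly in $M$, by the bounds on the intensities. Two pools never trade simultaneously. For $i\ne j$, the product $\mathcal E^i\mathcal E^j$ is therefore the density of the law under which both pools deviate. Under that law, $n^i$ and $n^j$ are independent up to $T_h$, given $W$. Thus, on $\{t\le T_h\}$,
\[
\E[\mathcal E^i_t\hat v^i_t\mid W]=w_t,\qquad \E[\mathcal E^i_t\hat v^i_t\,\mathcal E^j_t\hat v^j_t\mid W]=w_t^2.
\]
So $\frac1M\sum_i\mathcal E^i_t\hat v^i_t-w_t$ tends to zero in mean square on this event as $M\to\infty$, uniformly in $t$. Since $\zeta=O(L)$,
\[
\frac1M\sum_i\E^{(i)}\int\zeta\hat v^i\dd t=\E\int\zeta\,\frac1M\sum_i\mathcal E^i\hat v^i\dd t=-\E\int\kappa\zeta m^*\dd t+O(\eta)+o_M.
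\]
No deviation is profitable. Average the $M$ Nash inequalities and use \eqref{eq:J} and \eqref{eq:eqterm}. The terms in $\kappa\zeta m^*$ cancel, which leaves
\begin{equation}\label{eq:upper}
\mathcal H\le\tfrac\beta2\,\E[\zeta_{T_h}^2]+O(\eta)(1+\mathcal H)+o_M.
\end{equation}

\medskip\noindent\emph{Step 3: the entropy needed to move the average price.}
Define $q(t)>0$ by
\[
\frac1{q}=(1+\tau)-\frac{(1+\tau)^2}{2(1+T)}.
\]
Then $\mathrm dq/\mathrm dt=2aq-q^2$. The equilibrium drift of $\zeta$ can be written as $-a\zeta+\frac1M\sum_i(v^i-\hat\alpha^i)$. By \eqref{eq:young} with $p=q\zeta$, the drift of $\frac12q\zeta^2$ is
\[
-\tfrac12q^2\zeta^2+\frac1M\sum_iq\zeta\,(v^i-\hat\alpha^i)+o_M\le\frac1M\sum_iH^i+O(\eta)+o_M.
\]
Integrating, and discarding the negligible event $\{T_h<T\}$, we obtain for all $t\le T$
\begin{equation}\label{eq:lower}
\tfrac12q(t)\,\E[\zeta_{t\wedge T_h}^2]\le\mathcal H+O(\eta)+o_M.
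\end{equation}
Since $\beta/q(T)\le1-1/(2(1+T))$, the inequalities \eqref{eq:upper} and \eqref{eq:lower} give $\mathcal H\le C\eta+o_M$ for small $h$.

\medskip\noindent\emph{Step 4: conclusion.}
By \eqref{eq:lower} and the bound $|\zeta|\le L+C\sup_t|\xi_t|$, we have $\sup_t\E[\zeta_t^2]\le C\eta+o_M$. The estimate for $J^i$ follows from \eqref{eq:J}, \eqref{eq:eqterm} and the Cauchy--Schwarz inequality, since $\E[(m^*_t)^2]$ is bounded. Before $T_h$, \eqref{eq:fid} gives, for feasible trades,
\[
\frac{f^i_\pm-1}h\pm V_x=\pm\beta\zeta-\frac1h\log\frac{\mu^i_\pm}{\hat\mu^i_\pm}+O(hL^2)+o_M.
\]
As $1\wedge z^2\le C\chi(z)$, we have $1\wedge|h^{-1}\log(\mu^i_\pm/\hat\mu^i_\pm)|^2\le CH^i$. When a trade is infeasible, $H^i\ge1$ for small $h$. The estimate for the fees follows from the bounds on $\mathcal H$ and $\zeta$. Finally, $\E[m^*_T]=\xi_0R_\infty(T)$, and $R_\infty\ge\beta$ by \eqref{eq:mfsol}. \qed

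\end{document}
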